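# Shared Dictionaries for Metastable Conditional Mean Operators: a universal construction and lower bounds for wells of comparable depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task estimators of conditional mean operators (CMOs) represent all tasks in one dictionary of $d$ functions. Their guarantees contain an approximation term, the price of sharing, which has not been quantified for Langevin dynamics. We study it for overdamped dynamics in $\mathbb R^m$ with $r+1$ separated wells of comparable depth, for heads of rank $r$, as the temperature $T$ tends to zero.

We construct one dictionary of $(m+1)(r+1)-1$ functions whose excess risk is $O(e^{-c/T})$ for every such system with wells in the unit cube. Conversely, with bounded features and heads, every dictionary of fewer than $(m+1)r$ functions has excess risk at least a power of $T$ on some system.

When the well locations are spread over the cube, the optimal average excess risk is $\Theta(T^{(d-r+1)/2})$ for $1\le d-r+1\le(m-1)\lfloor(r+1)/2\rfloor$. With bounded heads, this exponent is correct up to an additive $2m$ for all $r\le d\le mr$. For $m\ge2$, an example shows that the assumption of comparable depths cannot be dropped.

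## 1 Introduction

The conditional mean operator of a pair $(X,Y)$ sends an observable $f$ to $\mathbb E[f(Y)\mid X=\cdot\,]$. For a reversible Markov process observed at a time lag, its leading singular functions are the slow modes of the dynamics.

Chemlal et al. (2026) learn many such operators jointly (MTL-CMO) and reuse the learned dictionaries on new tasks (T-CMO). They bound the risk by estimation terms plus an irreducible risk $\mathcal A_K$, which is small if the tasks share their leading singular spaces. Their transfer bound also needs diverse training tasks and bounded density ratios between marginals.

However, one of their main applications is a family of metastable Langevin dynamics, where these hypotheses look doubtful. When a well moves, its basin moves, and the density ratios become exponentially large in $1/T$. It is therefore unclear how small the approximation term can be made with $d$ functions.

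The answer depends on a particular feature of their framework: the functions are shared, but each task measures the error in its own space $L^2(\pi)$. A cold system sees the dictionary only near its wells. The dictionary must thus interpolate arbitrary values at $r+1$ arbitrary points while being flat around each of them. This is a question of topological dimension.

**Contributions.** We consider systems with $r+1$ separated wells of comparable depth at low temperature.

**(1)** We give an explicit dictionary whose average excess risk on a spread population is $O(T^{(d-r+1)/2})$. From $d=(m+1)(r+1)-1$ on, its excess risk is exponentially small on every task.

**(2)** We prove that the exponent $(d-r+1)/2$ is optimal for $1\le d-r+1\le(m-1)\lfloor(r+1)/2\rfloor$, even with unconstrained heads.

**(3)** Under the boundedness assumption of Chemlal et al., we prove a polynomial lower bound for all $r\le d<(m+1)r$. Exponential accuracy therefore costs $m+1$ functions per slow mode, up to an additive $m$ in total.

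**(4)** For $m\ge2$, we exhibit $K$ two-well systems with unequal depths that require $K-1$ functions.

**Paper organization.** Section 2 defines the risk and the tasks. Section 3 states the results and relates them to earlier work. Section 4 gives examples. The proofs are in Appendix B.

## 2 Background on shared dictionaries: tasks, risk and populations

**Langevin tasks.** Fix integers $m,r\ge1$, a separation $0<\Delta\le1/(8r+12)$ and a constant $\kappa\ge1$. Let $\mathcal C$ be the set of configurations $a=(a_0,\dots,a_r)$ of points of $[0,1]^m$ at mutual distances at least $\Delta$. We write $h=\sqrt T$ and $\operatorname{dist}(x,a)=\min_i|x-a_i|$.

A smooth potential $V$ defines the dynamics $dX_t=-\nabla V(X_t)\,dt+\sqrt{2T}\,dW_t$, with invariant law $\pi\propto e^{-V/T}$. Its generator $G$ has Dirichlet form $T\int|\nabla f|^2d\pi$. For a lag $t\in[1/\kappa,1/T]$, the deflated CMO of the stationary pair $(X_0,X_t)$ is $\mathsf D=e^{tG}-\mathbf 1\otimes\mathbf 1$.

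We call $V$ a *task with wells* $a\in\mathcal C$ if the following hold.

**(L1) Wells of comparable depth.** $V(x)\ge\operatorname{dist}(x,a)^2/\kappa-\kappa T$ for all $x$, and $V(x)\le\kappa T$ when $\operatorname{dist}(x,a)\le3h$.

**(L2) No further slow mode.** $\mathsf D$ is Hilbert–Schmidt, and the eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ of $-G$ satisfy $\lambda_{r+1}\ge1/\kappa$.

For $\kappa$ large enough, every $a\in\mathcal C$ carries a task (Section 4.1). The singular values of $\mathsf D$ are $\sigma_i=e^{-t\lambda_i}$, $i\ge1$. We denote its rank-$r$ truncation by $\mathsf D_r$ and set $\tau^2=\sum_{i>r}\sigma_i^2$.

**The price of sharing.** A dictionary of size $d$ is a pair of bounded measurable maps $\Phi,\Psi:\mathbb R^m\to\mathbb R^d$, scaled so that $|\Phi|,|\Psi|\le1$. Let $\Phi_c,\Psi_c$ be their centered versions under $\pi$. For a head $\mathbf M\in\mathbb R^{d\times d}$, let $\mathsf R_{\mathbf M}$ be the operator on $L^2(\pi)$ with kernel $\Phi_c(x)^\top\mathbf M\Psi_c(y)$. For $Q\in(0,\infty]$, the excess risk is

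$$
e_Q(V):=\inf\big\{\|\mathsf R_{\mathbf M}-\mathsf D\|_{\rm HS}^2:\ \operatorname{rank}\mathbf M\le r,\ \|\mathbf M\|_{\rm F}\le Q\big\}-\tau^2\ \in[0,r].
$$

It is the loss caused by the dictionary, relative to the best operator of rank $r$.

**Populations.** Let $|a-b|_*=\max_i|a_i-b_i|$, and let $B_*(b)$ be the open ball of radius $h$ around $b$ for this distance. A distribution $\Pi$ on tasks is *spread* if

$$
\Pi\big(a\in B_*(b)\big)\le\kappa h^{m(r+1)}\ \text{ for all }b,\qquad
\Pi\big(a\in B_*(b)\big)\ge\kappa^{-1}h^{m(r+1)}\ \text{ whenever }B_*(b)\subset\mathcal C.
$$

For $\kappa$ large, this holds when the wells are uniform on $\mathcal C$. It also holds for the uniform law on $K\asymp T^{-m(r+1)/2}$ tasks whose wells run through a grid of mesh $h/\sqrt m$.

Throughout, $d\ge r$ and $T\le T_0$. The positive constants $c,C,Q_0,T_0$ depend only on $(m,r,d,\Delta,\kappa)$, and in Theorem 3 also on $Q$.

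## 3 Universal dictionaries and their limits

### 3.1 A universal dictionary in closed form

Take a periodic triangulation of $\mathbb R^m$ whose simplices have diameter at most $\Delta/8$. Let $\omega_v$ be the piecewise linear hat function of the vertex $v$. Let $v(x)$ be the vertex that maximizes $\omega_v(x)$, with ties broken by a fixed order. Give the vertices distinct labels $\xi_v\in[0,1]$, put $\xi(x)=\xi_{v(x)}$, and define

$$
\Phi(x)=\Psi(x)=d^{-1/2}\big(\xi(x),\xi(x)^2,\dots,\xi(x)^d\big).\tag{1}
$$

The dictionary consists of the powers of a single step function. It depends neither on the tasks nor on $T$.

**Theorem 1 (Universal dictionary).** *There is a finite $Q_0$ such that the dictionary (1) satisfies the following.*

*(i) If $d\ge(m+1)(r+1)-1$, then $e_{Q_0}(V)\le Ce^{-c/T}$ for every task $V$.*

*(ii) For every $d\ge r$ and every spread $\Pi$, $\ \mathbb E_\Pi\,e_{Q_0}\le C\,T^{(d-r+1)/2}$.*

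The key intuition is that a small ball meets at most $m+1$ level sets of $\xi$. A polynomial in $\xi$ can therefore take a prescribed constant value around each well. Item (i) also holds for a smoothed version of (1).

### 3.2 Lower bounds

In the next two results, the dictionary may be chosen with full knowledge of $T$ and $\Pi$. It need not be continuous.

**Theorem 2 (Exact exponent).** *Let $1\le d-r+1\le(m-1)\lfloor(r+1)/2\rfloor$. For every spread $\Pi$ and every dictionary of size $d$,*

$$
\mathbb E_\Pi\,e_\infty\ \ge\ c\,T^{(d-r+1)/2}.
$$

In this range, each additional function gains a factor of order exactly $\sqrt T$, and (1) is optimal up to a constant.

**Theorem 3 (Each slow mode costs $m+1$ functions).** *Let $Q<\infty$ and $r\le d<(m+1)r$. For every spread $\Pi$ and every dictionary of size $d$,*

$$
\mathbb E_\Pi\,e_Q\ \ge\ c\,T^{\alpha},\qquad \alpha=\frac{d-r}{2}+m+\frac{mr}{(m+1)r-d}.
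$$

For $d\le mr$ the last term of $\alpha$ is at most $m$, so $\alpha$ exceeds the exponent of Theorem 1(ii) by less than $2m$.

Fix a finite $Q\ge Q_0$, with $Q_0$ taken at $d=(m+1)(r+1)-1$. Let $d^\star$ be the least size at which the worst-case excess risk can decay faster than every power of $T$. Theorems 1 and 3 give

$$
(m+1)r\ \le\ d^\star\ \le\ (m+1)r+m.\tag{2}
$$

In particular, for small $\Delta$, the dictionary of size $(m+1)(r+1)-1$ handles as many wells as its size allows. With bounded heads, no dictionary of that size is exponentially accurate for $r+2$ wells.

### 3.3 Consequences for MTL-CMO and T-CMO

**Limits on the guarantees.** After rescaling, Assumption 1 of Chemlal et al. gives $|\Phi|,|\Psi|\le1$ and $\|\mathbf M\|_{\rm F}\le Q_\rho$, where $Q_\rho$ is their bound on the learned kernels. Centering an operator on both sides cannot increase its distance to $\mathsf D$. For heads of rank $r$, their irreducible risk thus satisfies

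$$
\mathcal A_K-\frac1K\sum_k\tau_k^2\ \ge\ \inf_{\Phi,\Psi}\frac1K\sum_k e_{Q_\rho}(V_k).
$$

Theorems 2 and 3 bound the right-hand side from below when the empirical law of the tasks is spread. They also bound the expected excess risk on an independent new task from a spread population. This holds for every architecture and every amount of training data. Theorem 2 allows any head of rank $r$, so it covers the truncated T-CMO estimator.

**Transfer without relatedness.** Theorem 1(i) gives an exponentially small population excess risk on every new task. It uses no diversity, no bound on density ratios and no training task. The uncentered parametrization of MTL-CMO attains the same bound once the constant function is added to (1).

**Related work.** Transfer theory usually assumes that a good shared representation exists (Tripuraneni et al., 2020; Du et al., 2021), whereas we ask for its size. The closest mathematical results concern $k$-regular maps, that is, continuous dictionaries that interpolate at any $k$ points. Theorem 2 makes one of their classical obstructions quantitative. Theorem 3 applies at sizes where such maps exist, and needs a different argument. Appendix A gives details.

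## 4 Examples

### 4.1 Gaussian wells

For $a\in\mathcal C$, let $V_a(x)=-T\log\sum_ie^{-|x-a_i|^2/2T}$. Then

$$
\tfrac12\operatorname{dist}(x,a)^2-T\log(r+1)\le V_a(x)\le\tfrac12\operatorname{dist}(x,a)^2,
$$

which gives (L1) for $\kappa\ge\max\{5,\log(r+1)\}$.

For (L2) we use the mixture argument of Koehler et al. (2024). The law $\pi$ is a mixture of the laws $\pi_i=\mathcal N(a_i,TI)$. Let $0=\lambda^{\rm OU}_0<1=\lambda_1^{\rm OU}\le\cdots$ be the Ornstein–Uhlenbeck eigenvalues. Suppose that, in each $L^2(\pi_i)$, the function $f$ is orthogonal to the first $j$ Hermite polynomials. Summing over the components gives

$$
T\int|\nabla f|^2d\pi\ge\lambda_j^{\rm OU}\int f^2d\pi.
$$

We have imposed $j(r+1)$ linear conditions, so $\lambda_{j(r+1)}\ge\lambda_j^{\rm OU}$ by the min–max principle. Hence $\mathsf D$ is Hilbert–Schmidt and $\lambda_{r+1}\ge1$. This argument works for any positive mixture weights.

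**Two wells in $\mathbb R^m$.** The optimal average excess risk is $\Theta(T^{d/2})$ for $1\le d\le m-1$. With $2m+1$ functions it is exponentially small.

**Three wells in the plane.** This is the geometry of the Müller–Brown benchmark. With two functions the optimal average is $\Theta(\sqrt T)$. With five functions and bounded heads it is still polynomial in $T$. With eight it is exponentially small.

### 4.2 Wells of unequal depth

Condition (L1) makes the depths agree up to $O(T)$. If they differ by a constant, sharing can fail completely.

**Proposition 1.** *Let $m\ge2$, $r=1$ and $t=1$. Let $b_1,\dots,b_K$ be $K\ge2$ distinct unit vectors, and fix $H$ with $\max_{k\ne l}(1+\langle b_k,b_l\rangle)<H<2$. Consider the $K$ Langevin systems with invariant laws*

$$
\pi_k\propto\mathcal N(-b_k,TI)+e^{-H/T}\mathcal N(b_k,TI).
$$

*For $T$ small enough, depending on the $b_k$ and $H$, every dictionary of size $d$ has $e_\infty\ge1/10$ on all but at most $d+1$ of them.*

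## 5 Conclusion

For separated wells of comparable depth, shared function spaces exist at low temperature without any relation between the tasks. With bounded heads, their minimal size is $m+1$ functions per slow mode, up to an additive $m$.

We have not determined $d^\star$ within the interval (2), nor the exact exponent beyond the range of Theorem 2. Our constants are not optimized, and $Q_0$ can be very large. The results concern approximation in Hilbert–Schmidt norm. They do not address the estimation of heads from data or the relative accuracy of the small eigenvalues.

## A Detailed related work

**Metastability.** It is classical that slow eigenfunctions are close to combinations of basin indicators (Bovier et al., 2005). Lemma 2 is a simple version of this fact. Sarich et al. (2010) bound the error of a Markov state model for one system through the projection error of its slow eigenfunctions. Germain et al. (2026) learn dictionaries whose atoms are operators, with experiments on two-well dynamics. We know of no earlier bounds on the size of a function space shared by all systems in such a class.

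**Regular maps.** A continuous map $\mathbb R^m\to\mathbb R^N$ is $k$-regular if it sends any $k$ distinct points to independent vectors (Borsuk, 1957). Boltyanskii et al. (1960) proved $N\ge(m+1)k/2$ for even $k$, which corresponds to the range of Theorem 2. The use of Stiefel–Whitney classes for this problem is due to Cohen and Handel (1978) and Chisholm (1979). Theorem 2 adds a lower bound on the volume of nearly degenerate configurations and converts it into risk.

Buczyński et al. (2019) construct $(r+1)$-regular maps with $N=mr+1$ when $r\le8$ or $m\le2$. For $r\ge2$ this size is below $(m+1)r$. Theorem 3 therefore cannot be deduced from the non-existence of regular maps.

**Superposition theorems.** Labelling the cells of a cover of low multiplicity by distinct numbers is a device from Kolmogorov's superposition theorem and its extension by Ostrand (1965). The dictionary (1) combines this device with Lagrange interpolation.

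## B Proofs

**Setting.** Function norms are those of $L^2(\pi)$, and operators on this space carry the Hilbert–Schmidt norm. By (L1), $\int e^{-V/T}dx\asymp h^m$. Consequently

$$
\pi(x)\ge ch^{-m}\ \text{ if }\operatorname{dist}(x,a)\le3h,\qquad \pi\big(\operatorname{dist}(\cdot,a)\ge s\big)\le Ce^{-cs^2/T}.\tag{3}
$$

Let $\Omega_0,\dots,\Omega_r$ be the Voronoi cells of the wells, and let $\mathsf P$ be the orthogonal projection onto the span of their indicators. By (3), $\pi(\Omega_i)\ge c$.

For a set $S$ of configurations, $S^h$ is its open $h$-neighborhood for $|\cdot|_*$, and $|S|$ is its Lebesgue measure. Fubini's theorem gives $\int_{S}\Pi(a\in B_*(b))\,db=\mathbb E_\Pi|S\cap B_*(a)|$. Applying this to $S^h$ and to $S$, we obtain for spread $\Pi$ and measurable $S$

$$
\Pi(a\in S)\le C|S^h|,\qquad \Pi(a\in S^h)\ge c|S|\ \text{ if }S^h\subset\mathcal C.\tag{4}
$$

### B.1 Reduction to interpolation

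**Lemma 1.** *Every operator $\mathsf R$ of rank at most $r$ satisfies*

$$
(1-\sigma_{r+1}/\sigma_r)\,\|\mathsf R-\mathsf D_r\|^2\le\|\mathsf R-\mathsf D\|^2-\tau^2\le2\|\mathsf R-\mathsf D_r\|^2.
$$

*Proof.* Put $\mathsf E=\mathsf R-\mathsf D_r$ and $\mathsf D_\perp=\mathsf D-\mathsf D_r$. The middle term equals $\|\mathsf E\|^2-2\langle\mathsf E,\mathsf D_\perp\rangle$.

If $|s|\le\sigma_r/\sigma_{r+1}$, the Eckart–Young theorem shows that $\mathsf D_r$ is a best rank-$r$ approximation of $\mathsf D_r+s\mathsf D_\perp$. Comparing it with $\mathsf R$ gives $2s\langle\mathsf E,\mathsf D_\perp\rangle\le\|\mathsf E\|^2$. Take $s=\sigma_r/\sigma_{r+1}$ and $s=-1$. ∎

**Lemma 2.** *Every task satisfies $\|\mathbf 1\otimes\mathbf 1+\mathsf D_r-\mathsf P\|\le Ce^{-c/T}$ and $\sigma_{r+1}/\sigma_r\le1-c$.*

*Proof.* Take smooth cutoffs $0\le\chi_i\le1$, equal to $1$ on $B(a_i,\Delta/4)$ and supported in $B(a_i,\Delta/3)$, with $|\nabla\chi_i|\le C$. Their supports are disjoint. By (3), $\|\chi_i\|\ge c$ and

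$$
\|\chi_i-\mathbf 1_{\Omega_i}\|^2+T\int|\nabla\chi_i|^2d\pi\le Ce^{-c/T}.
$$

The min–max principle gives $\lambda_r\le Ce^{-c/T}$. Together with (L2) and $t\ge1/\kappa$, this bounds $\sigma_{r+1}/\sigma_r$.

Let $\mathsf P'$ be the projection onto the eigenfunctions of $\lambda_0,\dots,\lambda_r$. By (L2), $\|(I-\mathsf P')\chi_i\|^2\le\kappa T\int|\nabla\chi_i|^2d\pi$. The two projections have equal rank, so

$$
\|\mathsf P-\mathsf P'\|^2=2\sum_i\frac{\|(I-\mathsf P')\mathbf 1_{\Omega_i}\|^2}{\pi(\Omega_i)}\le Ce^{-c/T}.
$$

Finally, $\|\mathsf P'-\mathbf 1\otimes\mathbf 1-\mathsf D_r\|\le\sqrt r\,t\lambda_r$, and $t\le1/T$. ∎

**Good configurations.** For the lower bounds we smooth the dictionary at scale $h$. Fix a smooth probability density $\zeta$ supported in the unit ball, and let $\zeta_h=h^{-m}\zeta(\cdot/h)$. Put

$$
F=\Phi*\zeta_h,\qquad \mathbf J=h\,DF\in\mathbb R^{d\times m}.
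$$

Then $F$ is smooth, $|F|\le1$ and $\|\mathbf J\|_{\rm op}\le C$.

We call a configuration $b$ *$\epsilon$-good* if there are $\beta_i\in\mathbb R$ and $w_i\in\mathbb R^d$ such that, for all $0\le i,l\le r$,

$$
|w_i|\le2Q,\qquad|\beta_i+w_i^\top F(b_l)-\delta_{il}|\le\epsilon,\qquad|\mathbf J(b_l)^\top w_i|\le\epsilon.\tag{5}
$$

Let $\ell=1/(2r+3)$, and let $\mathcal C^\circ$ be the set of configurations in $[\ell,1-\ell]^m$ with mutual distances at least $\ell/2$. The cubes

$$
B_i=[(2i+1)\ell,(2i+2)\ell]\times[\ell,2\ell]^{m-1},\qquad 0\le i\le r,
$$

lie in $[\ell,1-\ell]^m$ at mutual distances at least $\ell$. We write $Z_\epsilon$ for the set of configurations in $\mathcal C^\circ$ that are not $\epsilon$-good.

**Lemma 3.** *For spread $\Pi$ and $Q\le\infty$, $\ \mathbb E_\Pi\,e_Q\ge c\,(\epsilon^2-Ce^{-c/T})\,|Z_\epsilon^h|$.*

*Proof.* Take a task with wells $a$, and a head $\mathbf M$ within $e^{-1/T}$ of the infimum defining $e_Q$. The function $f_i=(\mathbf 1\otimes\mathbf 1+\mathsf R_{\mathbf M})\mathbf 1_{\Omega_i}$ has the form $\beta_i+w_i^\top\Phi$. Here $w_i=\mathbf M\,\mathbb E_\pi[\Psi_c\mathbf 1_{\Omega_i}]$, so $|w_i|\le2Q$. Lemmas 1 and 2 give

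$$
\|f_i-\mathbf 1_{\Omega_i}\|^2\le C(e_Q+e^{-c/T}).
$$

Suppose $|a-b|_*<2h$. Then $B(b_l,h)\subset B(a_l,3h)\subset\Omega_l$. For $g=f_i-\delta_{il}$, the Cauchy–Schwarz inequality and (3) give

$$
|g*\zeta_h(b_l)|^2+h^2|\nabla(g*\zeta_h)(b_l)|^2\le Ch^{-m}\int_{B(b_l,h)}g^2dx\le C\|f_i-\mathbf 1_{\Omega_i}\|^2.
$$

The two terms on the left are the squares of the last two quantities in (5). If $b\in Z_\epsilon$, one of them exceeds $\epsilon^2$ for some $i,l$.

Hence $e_Q\ge c(\epsilon^2-Ce^{-c/T})$ whenever $a\in(Z_\epsilon^h)^h$. This set lies in $\mathcal C$ for $h\le\ell/16$, because $\Delta\le\ell/4$. We conclude by (4). ∎

### B.2 Proof of Theorem 1

*Step 1 (counting labels).* Let $L$ be a common Lipschitz constant of the hat functions, and put $s_0=\min\{\Delta/8,\,1/(4L(m+1))\}$. For $0<s\le s_0$, define $A_s(x)=\{v(y):|y-x|<s\}$. Every $v\in A_s(x)$ satisfies

$$
\omega_v(x)\ge\max_u\omega_u(x)-2Ls\ge\frac1{2(m+1)}.
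$$

So $v$ is a vertex of any simplex containing $x$, and $\#A_s(x)\le m+1$. For $a\in\mathcal C$, the sets $A_s(a_i)$ are disjoint.

If $\#A_s(x)\ge q+1$, then $q+1$ barycentric coordinates of $x$ agree to within $2Ls$. This constrains $q$ independent affine functions of $x$. Such points therefore have measure at most $Cs^q$ in $[-1,2]^m$.

Let $j=d-r+1$. Let $Y_s$ be the set of configurations $b$ in $[-1,2]^m$ with $\sum_i\#A_s(b_i)\ge d+2$, that is, $\sum_i(\#A_s(b_i)-1)\ge j$. Summing over the ways of splitting $j$ among the points gives $|Y_s|\le Cs^j$. Moreover, $Y_s$ is empty if $d+1\ge(m+1)(r+1)$.

*Step 2 (building the head).* Let the wells satisfy $a\notin Y_s$. The labels $\xi_v$ with $v\in\bigcup_lA_s(a_l)$ are at most $d+1$ distinct nodes. Let $p_i$ be the Lagrange polynomial on these nodes that equals $\delta_{il}$ on the labels of $A_s(a_l)$. Then $\deg p_i\le d$ and $\sum_ip_i=1$. Only finitely many such polynomials occur as $a$ and $s$ vary, so their coefficients are bounded by $C$.

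Write $f_i=p_i(\xi)=\beta_i+w_i^\top\Phi$, so that $\sum_iw_i=0$. The function $f_i$ is bounded by $C$ and equals $\mathbf 1_{\Omega_i}$ where $\operatorname{dist}(\cdot,a)<s$. By (3), $\|f_i-\mathbf 1_{\Omega_i}\|^2\le Ce^{-cs^2/T}$.

The head $\mathbf M=\sum_iw_iw_i^\top/\pi(\Omega_i)$ has rank at most $r$, and its norm is at most a constant $Q_0$. The operators $\mathsf R_{\mathbf M}$ and $\mathsf P-\mathbf 1\otimes\mathbf 1$ are obtained by centering, on both sides, the operators

$$
\sum_i\frac{f_i\otimes f_i}{\pi(\Omega_i)}\qquad\text{and}\qquad\sum_i\frac{\mathbf 1_{\Omega_i}\otimes\mathbf 1_{\Omega_i}}{\pi(\Omega_i)}.
$$

Their distance is thus at most $C\max_i\|f_i-\mathbf 1_{\Omega_i}\|$. Lemmas 1 and 2 give

$$
e_{Q_0}(V)\le Ce^{-cs^2/T}\qquad\text{if }a\notin Y_s.\tag{6}
$$

Taking $s=s_0$ proves (i). If $\Phi$ is replaced by $\Phi*\zeta_{s_0/2}$, the same coefficients work on the balls of radius $s_0/2$. This gives the smoothed version of (i).

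*Step 3 (averaging).* The sets $Y_s$ increase with $s$, and $(Y_s\cap\mathcal C)^h\subset Y_{s+h}$. By (4), $\Pi(a\in Y_{qh})\le C(qh)^j$ for all integers $1\le q\le q^*:=\lfloor s_0/h\rfloor-1$. Using (6) and $e_{Q_0}\le r$,

$$
\mathbb E_\Pi e_{Q_0}\le r\,\Pi(a\in Y_h)+C\sum_{q=1}^{q^*-1}e^{-cq^2}\,\Pi(a\in Y_{(q+1)h})+Ce^{-c(q^*)^2}\le Ch^j.\qquad∎
$$

### B.3 Proof of Theorem 2

Let $Q=\infty$, $\epsilon=1/(2r+2)$ and $\widehat F=(1,F)\in\mathbb R^{d+1}$. If $b$ is $\epsilon$-good, the matrix $(\beta_i+w_i^\top F(b_l))_{i,l}$ is within $1/2$ of the identity in operator norm. The vectors $\widehat F(b_0),\dots,\widehat F(b_r)$ are then independent.

*Step 1 (a family of configurations).* Put $k_0=\lfloor(r+1)/2\rfloor$. Write $j:=d-r+1=j_1+\dots+j_{k_0}$ with $0\le j_i\le m-1$. For $1\le i\le k_0$, choose

- a point $z_i$ within $\ell/8$ of the center of $B_i$,
- a radius $\rho_i\in[\ell/4,3\ell/8]$,
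- an orthogonal matrix $\mathbf O_i$.

If $r+1$ is odd, also choose a point $z_0\in B_0$. Regard $\mathbb S^{j_i}$ as a coordinate subsphere of $\mathbb S^{m-1}$. For $u\in\prod_i\mathbb S^{j_i}$, let $b(u)\in\mathcal C^\circ$ consist of the points $z_i\pm\rho_i\mathbf O_iu_i$, together with $z_0$ if it is present.

*Step 2 (each family meets $Z_\epsilon$).* Suppose that every $b(u)$ is good. The spans of the vectors $\widehat F(b_l(u))$ then form a subbundle $E$ of rank $r+1$ of the trivial bundle $\mathbb R^{d+1}$ over $\prod_i\mathbb{RP}^{j_i}$.

For the $i$-th pair, the sum of the two vectors is even in $u_i$ and their difference is odd. Hence $E$ is the direct sum of a trivial bundle and of the tautological line bundles of the factors.

Let $x_i$ be the first Stiefel–Whitney class of the $i$-th line bundle. The total class of $E^\perp$ is $\prod_i(1+x_i)^{-1}$. Its component of degree $j$ is $\prod_ix_i^{j_i}\ne0$. This is impossible, since $E^\perp$ has rank $d-r=j-1$. So $b(u^*)\in Z_\epsilon$ for some $u^*$.

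*Step 3 (from one point to volume).* Draw all the $z_i,\rho_i,\mathbf O_i,u_i$ independently and uniformly. Conditionally on $(z,\rho,\mathbf O)$, the event that $|u_i-u_i^*|<h$ for all $i$ has probability at least $ch^j$. On this event, $b(u)\in Z_\epsilon^h$.

The vectors $z_i$ and $\rho_i\mathbf O_iu_i$ are independent and have bounded densities on $\mathbb R^m$. Thus $b(u)$ has a bounded density on $\mathbb R^{m(r+1)}$. It follows that $|Z_\epsilon^h|\ge ch^j$, and Lemma 3 concludes. ∎

### B.4 Proof of Theorem 3

We use one classical tool.

**Lemma 4 (Besicovitch, 1952).** *Let an $m$-dimensional cube carry a Riemannian metric in which every two opposite faces are at distance at least $D$. Then its volume is at least $D^m$.*

We add the wells one at a time and follow a determinant. Lemma 4 forces it to grow in $m$ directions per well, while interpolation leaves only $d-r$ directions available.

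Let $p=d-r$, so that $0\le p<mr$. Set

$$
\epsilon=c_1h^{mr/(mr-p)}\le h,
$$

where $c_1\le1/(4r)$ is chosen in Step 4. For a tuple $x=(x_1,\dots,x_i)\in B_1\times\dots\times B_i$, possibly empty, define

$$
\mathbf N_x=\mathbf I_d+\epsilon^{-2}\sum_{l\le i}\mathbf J(x_l)\mathbf J(x_l)^\top,\qquad\Gamma(x)=\sqrt{\det\mathbf N_x}.
$$

If the points of $x$ belong to a good configuration, the vectors in (5) satisfy

$$
w_l^\top\mathbf N_xw_l\le4Q^2+r\qquad(0\le l\le r).\tag{7}
$$

*Step 1 (extendable tuples).* Let $1\le i\le r$. Call a tuple $x$ of length $i-1$ *extendable* if the following holds. For all $y,y'\in B_i$ with $|y-y'|\ge\ell/2$, there are points $x_l\in B_l$, $l>i$, such that

$$
(y',x_1,\dots,x_{i-1},y,x_{i+1},\dots,x_r)
$$

is $\epsilon$-good. All configurations of this form lie in $\mathcal C^\circ$. Since $Q<\infty$, goodness is a closed condition, and by compactness so is extendability.

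Let $U_{i-1}$ be the set of tuples of length $i-1$ that are not extendable. The set consisting of the empty tuple is given measure $1$. If $(y,y')$ witnesses $x\in U_{i-1}$, the section of $Z_\epsilon^h$ at $x$ contains $B(y',h)\times B(y,h)\times\prod_{l>i}B_l$. By Fubini's theorem,

$$
|Z_\epsilon^h|\ge c\,h^{2m}|U_{i-1}|.\tag{8}
$$

*Step 2 (the determinant grows).* Let $x$ be extendable of length $i-1$, and put $\widetilde F=\mathbf N_x^{-1/2}F$. Take $y,y'$ on opposite faces of $B_i$. The good configuration attached to them gives $w_i^\top(F(y)-F(y'))\ge1-2\epsilon\ge1/2$. By (7) and the Cauchy–Schwarz inequality,

$$
|\widetilde F(y)-\widetilde F(y')|\ge\gamma:=\frac1{2\sqrt{4Q^2+r}}.
$$

Equip $B_i$ with the metric

$$
\mathbf I_m+(h/\epsilon)^2D\widetilde F^\top D\widetilde F=\mathbf I_m+\epsilon^{-2}\mathbf J^\top\mathbf N_x^{-1}\mathbf J.
$$

Opposite faces are at distance at least $\gamma h/\epsilon$. By Sylvester's determinant identity, the volume element at $y$ is $\Gamma(x,y)/\Gamma(x)$. Lemma 4 gives

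$$
\int_{B_i}\Gamma(x,y)\,dy\ge\gamma^m(h/\epsilon)^m\,\Gamma(x).\tag{9}
$$

*Step 3 (the determinant is capped).* Let $x$ be as in Step 2, and let $y\in B_i$. The eigenvalues of $\mathbf N_{(x,y)}$ lie in $[1,C\epsilon^{-2}]$, and at most $mi$ of them differ from $1$.

Some $y'\in B_i$ satisfies $|y-y'|\ge\ell/2$, so the points of $(x,y)$ belong to a good configuration $b$. By (5), the matrix

$$
\big(w_l^\top(F(b_{l'})-F(b_0))\big)_{1\le l,l'\le r}
$$

is within $2r\epsilon\le1/2$ of the identity in operator norm. As $|F|\le1$, it follows that $|\sum_{l=1}^r z_lw_l|\ge|z|/(4\sqrt r)$ for all $z\in\mathbb R^r$.

With (7), this bounds the Rayleigh quotient of $\mathbf N_{(x,y)}$ by a constant on a subspace of dimension $r$. So at most $d-r=p$ eigenvalues exceed that constant. We obtain

$$
\Gamma(x,y)\le C_1\epsilon^{-\min(mi,p)},\tag{10}
$$

where $C_1\ge1$ does not depend on $c_1$.

*Step 4 (induction).* Put $\gamma_0=\gamma^m/2<1$ and $c_2=\gamma_0^r/(2C_1)$. Suppose, for a contradiction, that $|U_i|\le c_2h^p$ for all $0\le i<r$.

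Let $S_0$ consist of the empty tuple, and define

$$
S_{i+1}=(S_i\setminus U_i)\times B_{i+1},\qquad I_i=\int_{S_i}\Gamma.
$$

The bound (10) holds on $S_i$ for every $i$, including $i=0$. Since $\epsilon\le h\le1$,

$$
\int_{S_i\cap U_i}\Gamma\le C_1c_2\,h^p\epsilon^{-\min(mi,p)}\le\tfrac12\gamma_0^r(h/\epsilon)^{mi}.
$$

By (9),

$$
I_{i+1}\ge2\gamma_0(h/\epsilon)^m\Big(I_i-\tfrac12\gamma_0^r(h/\epsilon)^{mi}\Big).
$$

Starting from $I_0=1$, induction gives $I_i\ge\gamma_0^i(h/\epsilon)^{mi}$ for all $i\le r$. On the other hand, (10) and $|S_r|\le1$ give $I_r\le C_1\epsilon^{-p}$. Therefore

$$
\gamma_0^r\le C_1\epsilon^{mr-p}h^{-mr}=C_1c_1^{\,mr-p}.
$$

Since $mr-p\ge1$, this is false for $c_1=\min\{1/(4r),c_2\}$.

*Step 5 (conclusion).* Hence $|U_i|>c_2h^p$ for some $i$. By (8), $|Z_\epsilon^h|\ge ch^{p+2m}$. The tolerance $\epsilon$ is a constant times a fixed power of $T$, so the exponential term in Lemma 3 is negligible for $T\le T_0$. We obtain $\mathbb E_\Pi e_Q\ge c\,\epsilon^2h^{p+2m}\ge cT^\alpha$. ∎

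### B.5 Proof of Proposition 1

Let $\vartheta=e^{-H/T}$ and $H_0=\max_{k\ne l}(1+\langle b_k,b_l\rangle)\ge0$. All $o(\cdot)$ terms refer to $T\to0$ and are uniform in the dictionary.

*Step 1 (the slow mode).* Fix $s>0$ with $4s<\min_{k\ne l}|b_k-b_l|$ and $(2-2s)^2/2>H$. Let $\chi_k$ be a smooth cutoff equal to $1$ on $B(b_k,s)$ and supported in $B(b_k,2s)$.

The law $\mathcal N(-b_k,TI)$ gives this support mass at most $e^{-(2-2s)^2/2T}=o(\vartheta)$. Under $\pi_k$, the mean and the second moment of $\chi_k$ are therefore $(1+o(1))\vartheta$, and its Dirichlet energy is $o(\vartheta)$.

Section 4.1 gives $\lambda_2\ge1$. Hence $\lambda_1=o(1)$, and the first nontrivial eigenfunction, with a suitable sign, is $u=\chi_k/\sqrt\vartheta+o(1)$ in $L^2(\pi_k)$. Also $\sigma_2/\sigma_1\le1/2$ for small $T$.

If system $k$ has $e_\infty<1/10$, Lemma 1 provides a head with $\|\mathsf R_{\mathbf M}-\mathsf D_1\|^2\le1/5$. The function $f_k=\sqrt\vartheta\,\mathsf R_{\mathbf M}u$ lies in $\operatorname{span}\{1,\Phi\}$ and satisfies

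$$
\|f_k-\chi_k\|^2_{L^2(\pi_k)}\le(1/5+o(1))\,\vartheta.
$$

*Step 2 (independence).* Let $\nu_l$ be $\mathcal N(b_l,TI)$ conditioned on $B(b_l,T^{1/4})$. Since $\nu_k\le(1+o(1))\pi_k/\vartheta$, we have $\int f_k\,d\nu_k\ge1/2$ for small $T$.

For $l\ne k$, the bound $|b_k+b_l|^2/2\le H_0$ gives $\nu_l\le e^{(H_0+o(1))/T}\pi_k$. As $\chi_k$ vanishes on the support of $\nu_l$,

$$
\Big(\int f_k\,d\nu_l\Big)^2\le e^{(H_0-H+o(1))/T}=o(1).
$$

The matrix $(\int f_k\,d\nu_l)$, indexed by the systems with $e_\infty<1/10$, is thus strictly diagonally dominant for small $T$. The corresponding functions $f_k$ are independent in a space of dimension at most $d+1$. ∎
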